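# Reversible gEDMD with linear finite elements: Sharp sampling thresholds and stopped diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generator extended dynamic mode decomposition (gEDMD) is defined through the pseudoinverse of an empirical Gram matrix, but it is usually analysed when this matrix is invertible. We ask what the method computes when the matrix is singular. We consider smooth, elliptic, reversible diffusions on the torus of dimension $d\ge2$, and the first-order form of gEDMD with $N$ linear finite elements on the Kuhn mesh and $M\gg N$ independent samples from the invariant density $p$. Let $c_d=2/(d(2d+1))$. If $M/(N\log N)\to c$ and $c_d/c$ is a regular value of $p$, the predictions converge to those of the diffusion *stopped* on leaving $\{p>c_d/c\}$. The threshold for consistency therefore lies strictly below the threshold for invertibility. For Brownian motion we resolve the critical window, in which the process is stopped at an explicit rate. We also find the threshold for spectral convergence, and show that a mass-lumped estimator gives consistent predictions exactly when $M/N\to\infty$.

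## 1 Introduction

The time scales and metastable sets of a reversible diffusion can be read off its Koopman generator $\mathcal L$. Given $N$ observables and $M$ samples, gEDMD [2] approximates $\mathcal L$ by $\widehat{\mathbf G}^+\widehat{\mathbf C}$, where $\widehat{\mathbf G}$ and $\widehat{\mathbf C}$ are the empirical Gram and structure matrices. For reversible systems, $\widehat{\mathbf C}$ can be assembled from first derivatives alone [2, Remark 3.7].

Convergence and finite-data bounds for such methods were obtained in [3, 4, 5, 6]. Llamazares-Elias, Llamazares-Elias, Latz and Klus [1] study the joint limit in $N$ and $M$. They point out that the first-order form admits piecewise linear finite elements [1, Observation 1], and that unsampled cells can make $\widehat{\mathbf G}$ singular. Their framework allows a singular matrix, but their convergence proofs take $M$ large enough to restore invertibility.

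For local bases, the best available sample bounds come from matrix concentration. They show that order $N\log N$ samples make the empirical matrices spectrally equivalent to the exact ones [6, 7, 8], which again implies invertibility. The undersampled guarantees in [6] concern different, sparsity-promoting estimators.

This leaves a question that, to our knowledge, has not been considered: *what does gEDMD converge to along a joint limit in which the Gram matrix stays singular?* We answer it for smooth elliptic reversible diffusions on $\mathbb T^d$, $d\ge2$, with linear elements on the Kuhn mesh and independent samples from the invariant density $p$. Suppose that $M/N\to\infty$ and $M/(N\log N)\to c$, and write
$$c_d:=\frac{2}{d(2d+1)},\qquad p_{\min}:=\min p .$$
We prove the following.

1. **A stopped diffusion:** If $c_d/c$ is a regular value of $p$, the predictions converge to those of the diffusion stopped on leaving $\{p>c_d/c\}$. In particular, they are correct for $cp_{\min}>c_d$, although $\widehat{\mathbf G}$ is singular with high probability for $cp_{\min}<1/(d+1)$. For $N\ll M\ll N\log N$, the limiting model predicts no motion at all.

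2. **The critical window:** For Brownian motion and $M=N(c_d\log N+y+o(1))$, the process is stopped at an independent exponential time of rate $\kappa_de^{-(2d+1)y}$, with $\kappa_d$ explicit. The predictions are consistent if and only if $M/N-c_d\log N\to+\infty$.

3. **The spectrum:** Discard the zero eigenvalues forced by $\ker\widehat{\mathbf G}$. In the two settings above, the remaining eigenvalues converge to those of the corresponding killed process if $cp_{\min}>1/\iota_d$, where $\iota_d>1/c_d$ is a combinatorial constant. They collapse to zero if $cp_{\min}<1/\iota_d$.

4. **A remedy:** With a lumped Gram matrix, the predictions are consistent if and only if $M/N\to\infty$.

The stopping is caused by pairs of neighbouring hat functions whose supports together contain a single sample. At each such pair the pseudoinverse imposes a linear constraint that constants violate, so the pair acts as a small absorbing obstacle.

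Section 2 fixes the setting, Section 3 describes the kernel of $\widehat{\mathbf G}$, and Section 4 gives a convergence criterion. Contributions 1, 2 and 4 are proved in Section 5, and Contribution 3 in Section 6. That many small obstacles produce a killing rate is the classical *crushed ice* effect [9, 10]. We use the oscillating test functions of Cioranescu and Murat [11], and our planar rate has the same series form as the one for Robin obstacles [12]. Filling in poorly sampled regions is a standard idea in homogenisation; see [13, 14] for Dirichlet energies on Poisson clouds.

## 2 The finite element estimator

### 2.1 Notation and dynamics

The letter $C$ denotes constants independent of $N$ and $M$, and "whp" means with probability tending to one. Distances are taken in the maximum norm, while $|x|$ is the Euclidean norm.

**Assumption 1.** The state space is $\mathbb X=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. The probability measure $\mu$ has a smooth density $p>0$, and $\Sigma$ is a smooth field of symmetric positive definite matrices. The diffusion $X_t$ has generator
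$$\mathcal Lf=\frac1{2p}\nabla\cdot(p\,\Sigma\nabla f).$$
The points $x_1,\dots,x_M$ are i.i.d. with law $\mu$.

Let $\mathcal F=L^2(\mu)$, with inner product $\langle\cdot,\cdot\rangle$, and let $\hat\mu$ be the empirical measure. We set
$$\mathcal E(u,v)=\tfrac12\int\nabla u\cdot\Sigma\nabla v\,d\mu,\qquad \widehat{\mathcal E}(u,v)=\tfrac12\int\nabla u\cdot\Sigma\nabla v\,d\hat\mu,$$
and write $\widehat{\mathcal E}(u)=\widehat{\mathcal E}(u,u)$ and $\|u\|_N^2=\|u\|_{\hat\mu}^2+\widehat{\mathcal E}(u)$.

### 2.2 The mesh

Let $h=1/n$ and $N=n^d$. The *Kuhn mesh* consists of the closed simplices with vertices
$$z_k=z_0+h(e_{\pi(1)}+\dots+e_{\pi(k)}),\qquad k=0,\dots,d,$$
where $z_0\in h\mathbb Z^d$ and $\pi$ is a permutation. Put $e_0=-(e_1+\dots+e_d)$. An edge is *short* if it has the form $\{a,a+he_i\}$ with $0\le i\le d$. The *star* of a vertex is the union of the simplices containing it. The *double star* of an edge is the union of the stars of its endpoints.

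Let $d!\,\iota_d$ be the number of other simplices that meet a given simplex. For example, $\iota_2=6$ and $\iota_3=35/3$. The next lemma concerns the mesh of $\mathbb R^d$ and is proved in Appendix A.

**Lemma 2.1 (Mesh geometry).**

(a) *A star has volume $(d+1)h^d$. A double star has volume at least $(2d+1)h^d$, with equality exactly for short edges.*

(b) *If $\{a,b\}$ is short, every other vertex lies in a closed half-space that is a union of simplices and contains neither $a$ nor $b$.*

(c) *If a finite vertex set $S$ contains all vertices of some simplex, then at least $d!\,\iota_d$ simplices have vertices both in and outside $S$. Moreover, $\iota_d>1/c_d$.*

### 2.3 The data-driven operator

Let $\psi_a$ be the hat function at the vertex $a$, let $\mathcal F_N$ be the span of these functions, and let $\mathcal I$ denote nodal interpolation. We identify elements of $\mathcal F_N$ with their vectors of nodal values. Following [1, Section 2.3 and Observation 1], define
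$$\widehat{\mathbf G}_{ab}=\langle\psi_a,\psi_b\rangle_{\hat\mu},\qquad \widehat{\mathbf C}_{ab}=-\widehat{\mathcal E}(\psi_a,\psi_b),\qquad \widehat{\mathcal A}_{NM}=\widehat{\mathbf G}^+\widehat{\mathbf C}.$$
Let $\mathcal R_N$ be the range of $\widehat{\mathbf G}$, that is, the Euclidean orthogonal complement of its kernel. Then $\|\cdot\|_{\hat\mu}$ is a norm on $\mathcal R_N$, and for every $u\in\mathcal F_N$,
$$\widehat{\mathcal A}_{NM}u\in\mathcal R_N,\qquad \langle\widehat{\mathcal A}_{NM}u,\phi\rangle_{\hat\mu}=-\widehat{\mathcal E}(u,\phi)\quad\text{for all }\phi\in\mathcal R_N. \tag{1}$$

**Observation 1.** A function that vanishes at every sample can have a nonzero gradient there. Hence (1) need not hold for $\phi\in\ker\widehat{\mathbf G}$. This distinguishes the first-order estimator from the one in the empirical projection theorem of [1, Section 3], which uses point values of $\mathcal L\psi_a$.

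**Assumption 2.** The sample size $M=M_N$ satisfies $\rho:=M/N\to\infty$.

Both assumptions hold throughout, except that Assumption 2 is dropped in Section 5.3.

## 3 The kernel of the empirical Gram matrix

Let $\mathbb P^\circ$ be the law of a Poisson process of intensity $M\mu$, with $\hat\mu$ still giving each point mass $1/M$. Our sample is this process conditioned to have $M$ points, so Stirling's formula gives $\mathbb P\le C\sqrt M\,\mathbb P^\circ$. For events determined by a set of measure at most $1/2$ we even have $\mathbb P\le C\,\mathbb P^\circ$, since the number of points outside that set takes any given value with probability at most $C/\sqrt M$. We therefore compute local upper bounds, and failure probabilities smaller than every power of $M$, under $\mathbb P^\circ$.

Call a vertex *deficient* if some element of $\ker\widehat{\mathbf G}$ is nonzero there. Let $Z$ be the set of deficient vertices, and let $Z^*\subset Z$ consist of those whose star contains a sample. Almost surely, the samples lie in the interiors of simplices, and any $d+1$ samples in one simplex are affinely independent. Hence
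$$\text{every simplex with a vertex in $Z$ contains at most $d$ samples.} \tag{2}$$

**Proposition 3.1 (Invertibility threshold).** *Let $M/(N\log N)\to c\in[0,\infty]$. If $cp_{\min}>1/(d+1)$, then $\widehat{\mathbf G}$ is invertible whp. If $cp_{\min}<1/(d+1)$, then $\dim\ker\widehat{\mathbf G}\ge N^\delta$ whp for some $\delta>0$.*

*Proof.* By (2), $\mathbb E|Z|\le CN\rho^Ce^{-(d+1)\rho p_{\min}}$, which proves the first claim. In the second case, there are order $N$ disjoint stars near a minimiser of $p$, each empty with probability at least $N^{-1+2\delta}$. These events are independent under $\mathbb P^\circ$, and each empty star gives a hat function in the kernel. A Chernoff bound completes the proof. ∎

### 3.1 Holes

For a simplex $T$, define
$$\epsilon_T=\sup_{v\ne0\text{ affine}}\left|\frac{\int_Tv^2\,d\hat\mu}{\int_Tv^2\,d\mu}-1\right|.$$
Call $T$ *good* if $\epsilon_T\le1/2$, and *bad* otherwise. Estimating the entries of the local Gram matrix in an orthonormal basis, by their variance and by Bernstein's inequality, gives $\mathbb E^\circ\epsilon_T^2\le C/\rho$ and $\mathbb P^\circ[T\text{ is bad}]\le Ce^{-\rho/C}$.

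A vertex is *bad* if it belongs to a bad simplex. A *cluster* is a connected component of bad vertices in the edge graph. There are at most $C^k$ connected sets of $k$ vertices through a given vertex, and each contains at least $k/C$ vertices with disjoint stars. So there is $\gamma>0$ such that, for large $N$,
$$\mathbb P^\circ[a\text{ lies in a connected set of $k$ bad vertices}]\le e^{-\gamma k\rho}. \tag{3}$$
With $L:=2\log N/(\gamma\rho)$, whp all clusters have at most $L$ vertices. We work on this event and lift the clusters to $\mathbb R^d$.

The *fill* of a cluster is its union with the finite components of its complement. A *hole* is a maximal fill. For a hole $H$, let $\partial H$ be the set of its outside neighbours, and let $\Omega_H$ be the union of the simplices with a vertex in $H$. Put $\Omega=\bigcup_H\Omega_H$. All simplices not contained in $\Omega$ are good.

**Lemma 3.2 (Structure of the holes).** *Distinct holes are disjoint and nonadjacent. For each hole, $|H|\le L^d$, and $\partial H$ is connected and contains no bad vertex. Moreover, summing over the torus,*
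$$h^d\sum_H|H|^{2d+1}\to0,\qquad h^d\sum_T\epsilon_T^2\to0\qquad\text{in probability.} \tag{4}$$

*Proof.* The outside neighbours of a fill are adjacent to its cluster, so they are not bad. If the cycle space of a graph is generated by triangles, then the part of the outer boundary of a connected set that is visible from a given end is connected [15, Lemma 2]. Our graph has this property, and it has one end because $d\ge2$. Thus $\partial H$ is connected.

If one cluster lies in the fill of another, so does its fill. If neither lies in the fill of the other, then each fill together with its neighbours is connected and avoids the other cluster. It therefore lies in the infinite component of that cluster's complement. This proves disjointness and nonadjacency.

A cluster of $k$ vertices has a fill of at most $k^d$ vertices, since the fill lies in its bounding box. The two sums in (4) thus have expectations at most $C\sum_{k\ge1}k^{d(2d+1)}e^{-\gamma k\rho}$ and $C/\rho$, respectively. ∎

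By (4), any union of simplices whose $\mu$-measure tends to zero also has vanishing $\hat\mu$-measure. This applies to $\Omega$.

### 3.2 Traps

**Definition 3.3.** A short edge $\{a,b\}$, with $b=a+he_i$, is a *trap* if its double star contains exactly one sample $x$, and $x$ lies in a simplex containing both $a$ and $b$. Its *parameter* is
$$s=\frac{\psi_a(x)-\psi_b(x)}{\psi_a(x)+\psi_b(x)}.$$
The trap is *clean* if, for every $1\le k\le L$, there is no connected set of $k$ vertices within distance $(k+2)h$ of $a$, each of which belongs to a bad simplex outside the double star.

The argument for (3) shows that, under $\mathbb P^\circ$ and conditionally on the trap and its sample, cleanliness fails with probability at most $Ce^{-\gamma\rho}$. If $p=1$, then $s$ is uniform on $[-1,1]$, because the barycentric coordinates of $x$ are uniformly distributed.

The cluster of a clean trap is the vertex set of its double star, by the condition for $k=1$. The remaining conditions exclude an enclosing cluster. So the trap's hole lies within distance $2h$ of $a$. By Lemma 2.1(b), every vertex of the double star other than $a,b$ belongs to a good simplex. In particular, distinct clean traps lie in distinct holes.

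**Lemma 3.4 (Constraints imposed by the pseudoinverse).**

(a) *Every $u\in\mathcal R_N$ vanishes at vertices with empty stars and satisfies, at every trap,*
$$u(a)-u(b)=s\,\big(u(a)+u(b)\big). \tag{5}$$
*Conversely, $u\in\mathcal R_N$ if it satisfies (5) at the clean traps and vanishes on the rest of $Z$.*

(b) *We have $\mathbb P[a\in Z^*]\le C\rho^Ce^{-(2d+1)\rho(p(a)-Ch)}$. If $p=1$, then for some $\gamma'>0$,*
$$\mathbb P[a\in Z^*\text{ and $a$ is not an endpoint of a clean trap}]\le Ce^{-(2d+1+\gamma')\rho}.$$

(c) *Setting $u\in\mathcal F_N$ to zero on $Z'\subset Z$ changes it by a function of squared $\|\cdot\|_N$-norm at most $C\|u\|_\infty^2\,n^2|Z'\cap Z^*|/M$.*

*Proof.* (a) The kernel contains the hat functions with empty stars and, for each trap, the function $\psi_b(x)\psi_a-\psi_a(x)\psi_b$. Orthogonality to the latter is (5). At a clean trap, the other vertices of the simplex containing $x$ are not deficient. Every kernel element $v$ therefore satisfies $\psi_a(x)v(a)+\psi_b(x)v(b)=0$, which gives the converse.

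(b) A kernel element vanishes at the samples, so every $a\in Z^*$ has a deficient neighbour $b$. The first bound now follows from (2) and Lemma 2.1(a).

For the second, suppose that $\{a,b\}$ is not short or has a further deficient neighbour. By Lemma 2.1(a,b), statement (2) then applies to one of boundedly many regions of volume at least $(2d+1+1/d!)h^d$. This event has probability of the required order.

Otherwise, take a kernel element $v$ with $v(a)\ne0$. It equals $v(a)\psi_a+v(b)\psi_b$ on the double star, and $v(b)\ne0$ because the star of $a$ contains a sample. Every sample in the double star must then lie in a simplex containing both vertices, with the same ratio $\psi_a/\psi_b$. Almost surely there is only one such sample, so the edge is a trap. A trap that is not clean has probability at most $C\rho e^{-(2d+1+\gamma)\rho}$.

(c) By (2), at most $C|Z'\cap Z^*|$ samples are affected. Each contributes at most $C\|u\|_\infty^2n^2/M$. ∎

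## 4 Compactness and a convergence criterion

We use countably many statements that hold whp or in probability, and none depends on the choice of test function. By the subsequence criterion for convergence in probability, we may assume that they hold almost surely. We then argue for a fixed realisation.

For each hole, choose a vertex $z_H\in\partial H$. Define $\mathcal Ju\in\mathcal F_N$ by replacing the values of $u$ on $H$ with $u(z_H)$. A sequence $u_N\in\mathcal F_N$ is *bounded* if $\sup_N\|u_N\|_N<\infty$. We write $u_N\rightsquigarrow u$ if it is bounded and $\mathcal Ju_N\to u$ in $\mathcal F$. This notation is also used along subsequences.

**Lemma 4.1 (Compactness).** *We have $\|\mathcal Ju\|_{H^1}\le C(1+L)^d\|u\|_N$. Every bounded sequence has a subsequence with $u_N\rightsquigarrow u$. Any such limit satisfies $\|u\|_{H^1}\le C\sup_N\|u_N\|_N$ and, for $\phi\in C^2(\mathbb X)$,*
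$$\langle u_N,\mathcal I\phi\rangle_{\hat\mu}\to\langle u,\phi\rangle,\qquad \widehat{\mathcal E}(u_N,\mathcal I\phi)\to\mathcal E(u,\phi). \tag{6}$$

*Proof.* Outside $\Omega$ we have $\mathcal Ju=u$, and $\|u\|_{H^1(\mathbb X\setminus\Omega)}\le C\|u\|_N$. Let
$$g_H=\sum_{z\in\partial H}u(z)^2+h^{-2}\sum_{\text{edges }\{z,z'\}\subset\partial H}|u(z)-u(z')|^2 .$$
All simplices at $\partial H$ are good, so $h^d\sum_Hg_H\le C\|u\|_N^2$. Since $\partial H$ is connected and has at most $C|H|$ vertices,
$$|\mathcal Ju|^2+|\nabla\mathcal Ju|^2\le C|H|g_H\quad\text{on }\Omega_H.$$
The volume of $\Omega_H$ is at most $C|H|h^d$, which gives the $H^1$ bound. For $r=2d/(d+1)$, Hölder's inequality and (4) also give
$$\|\mathcal Ju\|_{W^{1,r}(\Omega)}^r\le C\Big(h^d\sum_H|H|^{2d+1}\Big)^{1-r/2}\|u\|_N^r=o(1)\|u\|_N^r .$$

The embedding $W^{1,r}(\mathbb X)\subset L^2$ is compact, so a subsequence of $\mathcal Ju_N$ converges in $\mathcal F$ to some $u$. The fields $1_{\mathbb X\setminus\Omega}\nabla u_N$ are bounded in $L^2$ and differ from $\nabla\mathcal Ju_N$ by $o(1)$ in $L^r$. They therefore converge weakly in $L^2$ to $\nabla u$.

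In (6), the set $\Omega$ contributes at most $C\hat\mu(\Omega)^{1/2}\|u_N\|_N\to0$. On any other simplex, replacing $\hat\mu$ by $\mu$ costs at most $C(\epsilon_T+h)h^{d/2}\|u_N\|_{H^1(T)}$. These errors sum to $o(1)$ by (4). ∎

We need two pointwise bounds inside holes. First, let $\{a,b\}$ be a clean trap and let $z\ne a,b$ be a vertex of its double star. The half-space in Lemma 2.1(b) provides a path from $z$ to $\partial H$ along boundedly many edges of good simplices. Continuing along $\partial H$ to $z_H$ gives
$$|u(z)-\mathcal Ju(a)|^2\le Ch^{2-d}\,\widehat{\mathcal E}_a(u), \tag{7}$$
where $\widehat{\mathcal E}_a$ counts only the samples within distance $4h$ of $a$.

Second, call a simplex *occupied* if it contains a sample. An *island* is a component of the union of the occupied simplices whose vertices all lie in one hole. Let $\widehat{\mathcal E}_H$ count the samples in simplices meeting $H\cup\partial H$. If $a\in H$ has a nonempty star and is not on an island, then it is joined to $z_H$ by at most $C|H|$ edges of such occupied simplices. Each sample has weight $1/M$, so
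$$|u(a)-\mathcal Ju(a)|^2\le \Delta_H(u):=C|H|Mh^2\,\widehat{\mathcal E}_H(u). \tag{8}$$
The same quantity bounds the squared oscillation of $u$ on an island in $H$. Holes exist only if $L\ge1$, in which case $\rho\le C\log N$. Consequently,
$$h^d\sum_H|H|\Delta_H(u)\le Ch^2(\log N)^{2d+1}\,\widehat{\mathcal E}(u). \tag{9}$$

**Proposition 4.2 (Convergence criterion).** *Let $U\subset\mathbb X$ be open with smooth, possibly empty, boundary, and let $\kappa\ge0$. Suppose that:*

- **(L1)** *If $u_N\in\mathcal R_N$ and $u_N\rightsquigarrow u$, then $u\in H_0^1(U)$.*
- **(L2)** *For each $\phi\in C_c^\infty(U)$ there is a bounded sequence $\phi_N\in\mathcal R_N$ with $\|\phi_N-\mathcal I\phi\|_{\hat\mu}\to0$ such that $\widehat{\mathcal E}(u_N,\phi_N)\to\mathcal E(u,\phi)+\kappa\langle u,\phi\rangle$ for every sequence as in (L1).*

*Let $\tau$ be the minimum of $\inf\{t\ge0:X_t\notin U\}$ and an independent exponential time of rate $\kappa$. Then, for all $f\in C^2(\mathbb X)$ and $t_0<\infty$,*
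$$\sup_{0\le t\le t_0}\big\|e^{t\widehat{\mathcal A}_{NM}}\mathcal If-\mathbb E\big[f(X_{t\wedge\tau})\mid X_0=\cdot\,\big]\big\|_{\mathcal F}\to0 . \tag{10}$$

*Proof.* By (1), the function $w_N(t)=e^{t\widehat{\mathcal A}_{NM}}\mathcal If-\mathcal If$ lies in $\mathcal R_N$. Testing (1) with $\dot w_N$ gives
$$\int_0^t\|\dot w_N\|_{\hat\mu}^2+\tfrac12\widehat{\mathcal E}\big(\mathcal If+w_N(t)\big)=\tfrac12\widehat{\mathcal E}(\mathcal If)\le C . \tag{11}$$
Thus $w_N(t)$ is bounded, locally uniformly in $t$, and uniformly $\frac12$-Hölder in $L^2(\hat\mu)$. By (6), limits are determined by their pairings with smooth functions. A diagonal argument therefore gives a subsequence along which $w_N(t_N)\rightsquigarrow w(t)$ whenever $t_N\to t$. The function $w$ is continuous in $\mathcal F$ and, by (L1), locally bounded in $H_0^1(U)$.

Lemma 4.1 shows that the sequence in (L2) satisfies $\phi_N\rightsquigarrow\phi$, so $\widehat{\mathcal E}(\mathcal If,\phi_N)\to-\langle\mathcal Lf,\phi\rangle$. Testing (1) with $\phi_N$, integrating in time and using dominated convergence, we obtain
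$$\langle w(t),\phi\rangle+\int_0^t\big(\mathcal E(w,\phi)+\kappa\langle w,\phi\rangle\big)=t\langle\mathcal Lf,\phi\rangle .$$
This extends to $\phi\in H_0^1(U)$. Let $\mathcal L_U$ be the Dirichlet generator on $U$. Testing with its eigenfunctions gives
$$w(t)=\int_0^te^{t'(\mathcal L_U-\kappa)}(1_U\mathcal Lf)\,dt'.$$
By Dynkin's formula, this equals $\mathbb E[f(X_{t\wedge\tau})\mid X_0=\cdot\,]-f$. Hence $\mathcal Jw_N\to w$ in $\mathcal F$, locally uniformly in time.

It remains to remove $\mathcal J$. The vertices of an island $D$ form a diagonal block of $\widehat{\mathbf G}$ and $\widehat{\mathbf C}$, hence also of $\widehat{\mathbf G}^+$. Applying (11) to this block gives $\int_Dw_N(t)^2\,d\hat\mu\le Ct\,\hat\mu(D)$. So $w_N(t)^2\le Ct$ at some sample of $D$, and $w_N(t)^2\le C(t+\Delta_H(w_N(t)))$ on all of $D$. At vertices with empty stars, $w_N=0$. Together with (8) and (9), this yields
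$$\|w_N(t)-\mathcal Jw_N(t)\|_{\mathcal F}^2\le o(1)+Ct\,\mu(\Omega)+C\|\mathcal Jw_N(t)\|_{L^2(\Omega)}^2 .$$
The right-hand side tends to zero locally uniformly in $t$, because $\mu(\Omega)\to0$ and $\mathcal Jw_N$ converges strongly. ∎

## 5 Joint limit in data and dictionary

We say that the model *converges to the diffusion stopped at $\tau$* if (10) holds in probability for all $f\in C^2(\mathbb X)$ and $t_0<\infty$. It is *consistent* if this holds with $\tau=\infty$, so that the limit is the Koopman semigroup $\mathcal K^tf$.

### 5.1 Stopping on a level set

**Theorem 5.1 (Convergence to a stopped diffusion).** *Under Assumptions 1 and 2, let $M/(N\log N)\to c\in[0,\infty]$ and put $\theta=c_d/c\in[0,\infty]$. Suppose that $\nabla p\ne0$ on $\{p=\theta\}$. Then the model converges to the diffusion stopped at*
$$\tau=\inf\{t\ge0:p(X_t)\le\theta\}.$$

*Proof.* We verify (L1) and (L2) with $U=\{p>\theta\}$ and $\kappa=0$. The value of $c_d$ enters through the identity $(2d+1)c_d\log N=2\log n$.

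For (L2), let $\phi_N$ be $\mathcal I\phi$ set to zero on $Z$, so that $\phi_N\in\mathcal R_N$. For every compact $K\subset U$, Lemma 3.4(b) gives
$$\frac{n^2}M\,\mathbb E|Z^*\cap K|\le Cn^2\rho^Ce^{-(2d+1)\rho(\min_Kp-Ch)}\to0 .$$
Applying this to a countable exhaustion of $U$, we get $\|\phi_N-\mathcal I\phi\|_N\to0$ from Lemma 3.4(c). Now (6) gives (L2).

For (L1), it suffices to show that $u=0$ on every small closed rational cube $Q\subset\{p<\theta\}$, since $\{p=\theta\}$ is a smooth hypersurface or empty. If such a cube exists, then $c<\infty$ and $\rho\le C\log n$. For some $\delta\in(0,1)$, each short edge near $Q$ is a clean trap with $|s|\ge\frac12$ with $\mathbb P^\circ$-probability at least $n^{-2+2\delta}$.

Cover $Q$ by nonoverlapping lattice cubes $B$ of side $\ell h$, where $\ell=\lceil n^{(2-\delta)/d}\rceil$. Each contains at least $(\ell/(C\log n))^d$ edges for which these events are independent. Except with probability at most $N\exp(-n^\delta/(C\log n)^d)$, every $B$ therefore contains such a trap $\{a,b\}$.

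For $u\in\mathcal R_N$, (5) gives $|u(a)+u(b)|\le2|u(a)-u(b)|$. Hence $|u|\le Ch|\nabla u|$ on the occupied simplex of the trap. Its single sample and (7) then give
$$\mathcal Ju(a)^2\le C\rho h^{2-d}\,\widehat{\mathcal E}_a(u).$$
Every $v\in\mathcal F_N$ also satisfies
$$(\operatorname{osc}_Bv)^2\le Ch^{2-d}\log\ell\;\|\nabla v\|_{L^2(B)}^2 .$$
For $d=2$ this is the discrete Sobolev inequality [16, Section 4.9], rescaled and combined with Poincaré's inequality. For $d\ge3$ it follows by joining two vertices through at most $d$ coordinate planes. Summing over $B$ and using Lemma 4.1, we find
$$\|\mathcal Ju\|_{L^2(Q)}^2\le C\ell^dh^2\big(\rho\,\widehat{\mathcal E}(u)+\log n\,\|\nabla\mathcal Ju\|_{L^2}^2\big)\le Cn^{-\delta}(\log n)^C\|u\|_N^2 .$$
This proves (L1), and Proposition 4.2 applies. ∎

### 5.2 The critical window

In this subsection $p=1$ and $\Sigma=\mathbf I$, so that $\mathcal L=\frac12\Delta$. Define
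$$\beta_N=n^2e^{-(2d+1)\rho}=e^{-(2d+1)(\rho-c_d\log N)}$$
and
$$Q_1(s)=\frac{4s^2}{5s^2-2s+1},\qquad Q_2(s)=\frac{6s^2}{1+3s^2},\qquad Q_3(s)=\frac{2s^2}{1+s^2}.$$
With $\alpha=5/(4\pi)$ for $d=2$ and $\alpha=0$ for $d\ge3$, let
$$\kappa_d=\frac14\int_{-1}^1\left(\frac{2Q_1}{1+\alpha Q_1}+\frac{(d-2)Q_2}{1+\alpha Q_2}+\frac{Q_3}{1+\alpha Q_3}\right)ds .$$
Elementary integration gives $\kappa_2\approx0.534$ and
$$\kappa_d=(d-2)\Big(1-\frac{\pi}{3\sqrt3}\Big)+\frac95-\frac{17\pi}{50}-\frac{2\log2}{25}\qquad(d\ge3).$$

**Lemma 5.2 (Corrector).** *Let $\rho/\log N\to c_d$. Retain each trap independently with probability $\pi_N$, where $\pi_N\beta_N\to\beta\in(0,\infty)$. For every smooth $\phi$ there are functions $\zeta_N\in\mathcal F_N$, bounded in $L^\infty$, with the following properties.*

(a) *The function $\mathcal I\phi+\zeta_N$ satisfies (5) at every retained clean trap.*

(b) *$\|\zeta_N\|_{\hat\mu}\to0$ and $\limsup\widehat{\mathcal E}(\zeta_N)\le C\beta\|\phi\|_\infty^2$, with $C$ independent of $\beta$.*

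(c) *If $u_N\in\mathcal R_N$ and $u_N\rightsquigarrow u$, then $\widehat{\mathcal E}(u_N,\zeta_N)\to\beta\kappa_d\langle u,\phi\rangle$.*

*Proof.* Here $L$ is bounded, so $v:=\mathcal Ju_N$ is bounded in $H^1$. Enumerate the retained clean traps as $\{a_j,b_j\}$, $j\le\nu$, with occupied simplices $T_j$ and parameters $s_j$.

*Step 1: a single trap.* Among the affine functions on $T_j$ that satisfy (5) and equal $1$ at the other $d-1$ vertices, let $w_j$ minimise
$$h^2|\nabla w|^2=\sum_{k=1}^d\big(w(z_k)-w(z_{k-1})\big)^2 .$$
Let $q_j$ be the minimum. Writing $(w(a_j),w(b_j))=\sigma(1+s_j,1-s_j)$ reduces this to a quadratic problem in $\sigma$, whose minimiser is uniformly bounded. The minimum depends on the position of the trap among the $d+1$ short edges of $T_j$:

- for $\{z_0,z_1\}$ and $\{z_{d-1},z_d\}$, it is $Q_1(s_j)$ and $Q_1(-s_j)$, respectively;
- for the other $d-2$ edges $\{z_{k-1},z_k\}$, it is $Q_2(s_j)$;
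- for $\{z_d,z_0\}$, it is $Q_3(s_j)$.

Put $\eta_j=(w_j(a_j)-1)\psi_{a_j}+(w_j(b_j)-1)\psi_{b_j}$. Split the nodal values of $u_N-v(a_j)w_j$ on $T_j$ into those at $a_j,b_j$ and those at the other vertices. The first part satisfies (5), so its gradient is orthogonal to $\nabla w_j$ by minimality. The second is controlled by (7). Since $\eta_j$ sees only one sample,
$$\widehat{\mathcal E}(u_N,\eta_j)=\frac{n^2}{2M}\big(q_jv(a_j)+\delta_j\big),\qquad h^{d-2}\sum_j\delta_j^2\le C . \tag{12}$$

*Step 2: the distribution of the traps.* Let $r_0=5h$. Put $r_1=(\log n)^{-2}$ if $d=2$ and $r_1=r_0$ otherwise, and define
$$\alpha_N=\frac{\log(r_1/r_0)}{2\pi\rho}\to\alpha,\qquad \tilde q_j=\frac{q_j}{1+\alpha_Nq_j},\qquad m_N=\frac{n^2}{2M}\sum_j\tilde q_j\,\sigma_j,$$
where $\sigma_j$ is the uniform probability measure on the sphere $|x-a_j|=r_1$. We claim that, in probability,
$$\nu\,n^2/M\to(d+1)\beta,\qquad m_N\to\beta\kappa_d\,dx\quad\text{in }H^{-1}(\mathbb X). \tag{13}$$

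A given short edge is a retained trap with its sample in a given adjacent simplex with probability
$$\pi_N\frac{M}{d!\,N}\Big(1-\frac{2d+1}N\Big)^{M-1}\sim\frac{\beta M}{d!\,Nn^2}.$$
For two edges with disjoint double stars, the joint probability is $1+o(1)$ times the product, and the parameters are conditionally independent and uniform. Each double star meets boundedly many others, and $M/n^2\to\infty$. The traps that are not clean form an expected fraction $o(1)$. Chebyshev's inequality now gives the first limit, and also $m_N(\mathbb X)\to\beta\kappa_d$.

For the other Fourier modes, let $\xi_a=\sum_{j:a_j=a}\tilde q_j$. This field is bounded and stationary, and $\xi_a$ depends only on the samples and retention marks within distance $Ch$ of $a$. Since the samples are uniform, $\mathbb E\,\xi_a\xi_{a'}$ takes one and the same value for all pairs at distance greater than $2Ch$. Subtracting this value gives, for $k\notin n\mathbb Z^d$,
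$$\mathbb E\Big|\sum_a\xi_ae^{-2\pi ik\cdot a}\Big|^2\le CN\,\mathbb E\,\xi_0^2\le CM/n^2 .$$
The squared moduli of the Fourier coefficients of $\sigma_j$ are at most $C(1+r_1|k|)^{1-d}$. These modes therefore contribute at most
$$C\frac{n^2}M\sum_{k\ne0}\frac{(1+r_1|k|)^{1-d}}{|k|^2}$$
to the expected squared $H^{-1}$ norm. This is $O(1/\rho)$ for $d\ge3$ and $O(\log\log n/\rho)$ for $d=2$. The modes in $n\mathbb Z^d\setminus\{0\}$ contribute at most $Cn^{-2}m_N(\mathbb X)^2$. This proves (13).

By (13) and the Cauchy–Schwarz inequality, any errors $\delta_j$ obeying the bound in (12) satisfy
$$\frac{n^2}M\sum_j|\delta_j|=O(\rho^{-1/2}).$$
Let $\bar v_j(r)$ be the mean of $v$ over $|x-a_j|=r$. Since $v$ is piecewise linear and bounded in $H^1$, the differences $v(a_j)-\bar v_j(r_0)$ are errors of this kind.

*Step 3: the corrector.* For $d\ge3$, put $\chi_j=0$. For $d=2$, let $\chi_j$ be $\log(r_1/|x-a_j|)/\log(r_1/r_0)$, truncated to $[0,1]$. In that case the expected number of pairs of retained clean traps within distance $3r_1$ is $O(r_1^2\log^2n)=o(1)$, so whp the supports are disjoint. With $\vartheta_j=\alpha_N\tilde q_j$, define
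$$Y=\sum_j\phi(a_j)\vartheta_j\,\mathcal I\chi_j,\qquad \zeta_N=\sum_j\phi(a_j)(1-\vartheta_j)\eta_j-Y+\sum_j\big(\phi(a_j)-\phi(b_j)\big)\psi_{b_j}.$$
At $a_j$ and $b_j$, the function $\mathcal I\phi+\zeta_N$ equals $\phi(a_j)(1-\vartheta_j)w_j$. This proves (a). The last sum has $\|\cdot\|_N$-norm $O(h)$. Since $\zeta_N$ is bounded and its support has vanishing measure, $\|\zeta_N\|_{\hat\mu}\to0$.

For $d=2$ we must compare the empirical and exact energies of $Y$. Let $\omega_T=\epsilon_T+1$ if a bad simplex lies within distance $(L+1)h$ of $T$, and $\omega_T=\epsilon_T$ otherwise. The first case includes all $T\subset\Omega$. Put
$$S_N=\sum_j\sum_T\omega_T^2\,\|\nabla\mathcal I\chi_j\|_{L^2(T)}^2 .$$
Conditionally on a trap, $\mathbb E^\circ\omega_T^2\le C/\rho$, except on boundedly many nearby simplices, where it is at most $C$. The squared $L^2$ norm of $\nabla\mathcal I\chi_j$ is $O(1/\log n)$ in total and $O(1/\log^2n)$ on any one simplex. Hence
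$$\mathbb ES_N\le C\log n\,\Big(\frac1{\rho\log n}+\frac1{\log^2n}\Big)\to0 .$$
Treating the simplices inside and outside $\Omega$ separately, we obtain
$$|\widehat{\mathcal E}(u_N,Y)-\mathcal E(v,Y)|\le C\|\phi\|_\infty\|u_N\|_NS_N^{1/2},\qquad \widehat{\mathcal E}(Y)\le C\|\phi\|_\infty^2\Big(\frac{\nu}{\log n}+S_N\Big).$$
Together with $\widehat{\mathcal E}(\eta_j)\le Cn^2/M$ and (13), this proves (b) in every dimension.

Still for $d=2$, we have $\|\nabla(\mathcal I\chi_j-\chi_j)\|_{L^2}^2\le C/\log^2n$. Indeed, at radius $r$ the gradient error is $O(h/(r^2\log n))$ inside the annulus, and $O(1/(r\log n))$ on the simplices meeting its two boundary circles. We may therefore replace $\mathcal I\chi_j$ by $\chi_j$ in $\mathcal E(v,Y)$ at a cost $o(1)$. Polar coordinates give
$$\mathcal E(v,\chi_j)=\frac{\bar v_j(r_0)-\bar v_j(r_1)}{2\rho\,\alpha_N}.$$

Now use $(1-\vartheta_j)q_j=\tilde q_j$, and $n^2/M=1/\rho$ when $d=2$. Combining the above with (12), we find in every dimension that
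$$\widehat{\mathcal E}(u_N,\zeta_N)=\frac{n^2}{2M}\sum_j\phi(a_j)\,\tilde q_j\,\bar v_j(r_1)+o(1)=\int\phi v\,dm_N+O\Big(r_1\int|v|\,dm_N\Big)+o(1).$$
Both $\phi v$ and $|v|$ are bounded in $H^1$, and $v\to u$ in $\mathcal F$. Thus (13) gives (c). ∎

**Theorem 5.3 (Critical window).** *Under Assumptions 1 and 2, let $p=1$, $\Sigma=\mathbf I$ and $\beta_N\to\beta\in[0,\infty]$. Then the model converges to Brownian motion stopped at an independent exponential time $\tau$ of rate $\beta\kappa_d$. Here $\tau=\infty$ if $\beta=0$, and $\tau=0$ if $\beta=\infty$.*

*Proof.* If $\beta=0$, Lemma 3.4(b) and the probability of a trap give $\frac{n^2}M\mathbb E|Z^*|\le C\beta_N\to0$. As in Theorem 5.1, (L2) holds with $U=\mathbb X$ and $\kappa=0$. Condition (L1) is automatic for $U=\mathbb X$.

If $0<\beta<\infty$, apply Lemma 5.2 with $\pi_N=1$. Let $\phi_N$ be $\mathcal I\phi+\zeta_N$, set to zero at the deficient vertices outside clean traps. By Lemma 3.4, $\phi_N\in\mathcal R_N$ and the modification tends to zero in $\|\cdot\|_N$. Lemma 5.2 and (6) give (L2) with $U=\mathbb X$ and $\kappa=\beta\kappa_d$.

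If $\beta=\infty$, pass to a subsequence with $\rho/\log N\to c\le c_d$. Theorem 5.1 covers $c<c_d$. For $c=c_d$, apply Lemma 5.2 with $\pi_N=k/\beta_N$ for each $k\in\mathbb N$. If $u_N\in\mathcal R_N$ and $u_N\rightsquigarrow u$, then parts (b) and (c) give
$$k\kappa_d|\langle u,\phi\rangle|\le C\sqrt k\,\|\phi\|_\infty .$$
Letting $k\to\infty$ shows that $u=0$, so the criterion holds with $U=\emptyset$. ∎

**Observation 2.** Let $\kappa=\beta\kappa_d\in(0,\infty)$. On a Fourier mode with $\mathcal Lf=-\lambda f$ and $\lambda>0$, the limiting model acts by the factor
$$\frac{\kappa+\lambda e^{-(\lambda+\kappa)t}}{\kappa+\lambda},$$
which exceeds $e^{-\lambda t}$ for $t>0$. The limit is not a semigroup, although every approximation is one. The conserved component in $\ker\widehat{\mathbf G}$ retains a memory of the initial observable.

### 5.3 Exact conditions for consistency and mass lumping

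Let $\widehat{\mathbf D}$ be the diagonal matrix of the row sums of $\widehat{\mathbf G}$. The *lumped model* uses $\widehat{\mathbf D}^+\widehat{\mathbf C}$ in place of $\widehat{\mathcal A}_{NM}$.

**Theorem 5.4 (Necessary and sufficient sample sizes).** *Under Assumption 1, let $M=M_N$ be arbitrary.*

(a) *The lumped model is consistent if and only if $M/N\to\infty$.*

(b) *If $p=1$ and $\Sigma=\mathbf I$, the original model is consistent if and only if $M/N-c_d\log N\to+\infty$.*

*Proof.* Suppose that $\rho$ is bounded along a subsequence. Each star is then empty with probability bounded below, and both models keep the value $f(a)$ at such a vertex. Their squared distance from $\mathcal I\mathcal K^tf$ is at least a constant times
$$h^d\sum_{a:\ \text{empty star}}|f(a)-\mathcal K^tf(a)|^2 .$$
For nonconstant $f$ and $t>0$, this variable is bounded and its mean stays away from zero. So $\rho\to\infty$ is necessary in both parts. Part (b) now follows from Theorem 5.3 and Observation 2, applied along subsequences on which $\beta_N$ converges in $[0,\infty]$.

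For sufficiency in (a), the range of $\widehat{\mathbf D}$ consists of the functions that vanish at vertices with empty stars. Identity (1) holds with this range and the inner product $\langle u,v\rangle_D=\int\mathcal I(uv)\,d\hat\mu$. Jensen's inequality gives $\|u\|_{\hat\mu}\le\|u\|_D$, and for smooth $\phi$,
$$|\langle u,\mathcal I\phi\rangle_D-\langle u,\mathcal I\phi\rangle_{\hat\mu}|\le Ch\|u\|_D .$$
Setting $\mathcal I\phi$ to zero at vertices with empty stars changes neither inner product nor the empirical energy. With these test functions, and with $\|\cdot\|_D$ in (11), the proof of Proposition 4.2 applies with $U=\mathbb X$ and $\kappa=0$. ∎

## 6 Spectral convergence

By (1), the operator $-\widehat{\mathcal A}_{NM}$ maps into $\mathcal R_N$, where it is self-adjoint and nonnegative for $\langle\cdot,\cdot\rangle_{\hat\mu}$. Its spectrum thus consists of $\dim\ker\widehat{\mathbf G}$ forced zeros and the eigenvalues $\hat\lambda_1\le\hat\lambda_2\le\cdots$ of its restriction to $\mathcal R_N$.

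**Theorem 6.1 (Joint limit of the eigensystem).** *Suppose that either*

- *the hypotheses of Theorem 5.1 hold with $cp_{\min}>1/\iota_d$, and $(U,\kappa)=(\{p>\theta\},0)$; or*
- *the hypotheses of Theorem 5.3 hold with $\beta<\infty$, and $(U,\kappa)=(\mathbb X,\beta\kappa_d)$.*

*Let $\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $-\mathcal L+\kappa$ on $U$, with $\lambda_k=\infty$ if $U=\emptyset$. Then $\hat\lambda_k\to\lambda_k$ in probability for every $k$. If $U\ne\emptyset$, the $\mathcal F$-distance from an $L^2(\hat\mu)$-normalised $k$-th eigenfunction to the eigenspace of $\lambda_k$ tends to zero in probability.*

*If instead Assumptions 1 and 2 hold and $M/(N\log N)\to c$ with $cp_{\min}<1/\iota_d$, then $\hat\lambda_k=0$ whp for every fixed $k$.*

*Proof.* In the first two cases, $\liminf\rho p_{\min}/\log N>1/\iota_d$; in the second this uses $c_d>1/\iota_d$. In particular, $L$ is bounded, so there are only $O(N)$ possible vertex sets of islands. Every simplex with vertices both in and outside an island is empty. By Lemma 2.1(c), an island therefore exists with probability at most
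$$CNe^{-\iota_d\rho p_{\min}}\to0 .$$
A Chernoff bound also gives $\max_T\epsilon_T\le C$ whp.

Let $u_N\in\mathcal R_N$ and $u_N\rightsquigarrow u$. Since there are no islands, (8) and (9) give $\|u_N-\mathcal Ju_N\|_{\hat\mu}\to0$. Furthermore,
$$\big|\|\mathcal Ju_N\|_{\hat\mu}^2-\|\mathcal Ju_N\|_{\mathcal F}^2\big|\le\sum_T\epsilon_T\int_T|\mathcal Ju_N|^2\,d\mu\to0,$$
because $\epsilon_T$ is bounded and tends to zero in measure, while $\mathcal Ju_N$ converges strongly. By polarisation, empirical inner products of such sequences converge to those of their limits. As at the end of Proposition 4.2, we also have $u_N\to u$ in $\mathcal F$.

Apply (L2) to a basis of any $k$-dimensional subspace of $C_c^\infty(U)$. The resulting Gram and energy matrices converge, so the min–max principle gives $\limsup\hat\lambda_k\le\lambda_k$.

Conversely, consider a subsequence on which $\hat\lambda_1,\dots,\hat\lambda_k$ have finite limits. The corresponding orthonormal eigenfunctions are bounded. Along a further subsequence they converge to orthonormal functions, which lie in $H_0^1(U)$ by (L1). By (L2), these solve the limiting eigenvalue equations. This gives $\liminf\hat\lambda_k\ge\lambda_k$ and the statement on eigenfunctions.

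Finally, let $cp_{\min}<1/\iota_d$. Near a minimiser of $p$, a given simplex $T$ is good while all others meeting it are empty with probability at least $N^{-1+2\delta}$, for some $\delta>0$. As in Proposition 3.1, whp there are at least $N^\delta$ such simplices. Their vertices are not deficient. The functions $\sum_{a\in T}\psi_a$ are therefore linearly independent elements of $\mathcal R_N$, and they have zero empirical energy. ∎

**Example 6.2.** The thresholds for $cp_{\min}$ are as follows.

| Property | General $d$ | $d=2$ | $d=3$ |
|---|---|---|---|
| The Gram matrix is invertible | $1/(d+1)$ | $1/3$ | $1/4$ |
| Predictions and eigenvalues are correct | $c_d$ | $1/5$ | $2/21$ |
| The eigenvalues do not collapse to zero | $1/\iota_d$ | $1/6$ | $3/35$ |

For Brownian motion on $\mathbb T^3$ and $M=\lfloor\frac2{21}N\log N\rfloor$, each $\hat\lambda_k$ converges to the true eigenvalue of $-\mathcal L$ plus $\kappa_3\approx1.072$. △

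## 7 Conclusion

In the setting studied here, invertibility of the empirical Gram matrix is not needed for consistency, and in high dimension it overstates the required sample size by a factor of about $d$. Below the true threshold, the pseudoinverse produces a deterministic bias: it stops the process where the invariant density is small. Lumping the Gram matrix removes this bias from the predictions, together with the logarithm in the sample size.

The constants depend on the mesh. The results are asymptotic, with exact pseudoinverses, and we have proved no convergence rates. Boundaries, higher-order elements and dependent samples are not covered.

## References

1. L. Llamazares-Elias, S. Llamazares-Elias, J. Latz and S. Klus. Data-driven approximation of Koopman operators and generators: Convergence rates and error bounds. arXiv:2405.00539.
2. S. Klus, F. Nüske, S. Peitz, J.-H. Niemann, C. Clementi and C. Schütte. Data-driven approximation of the Koopman generator: Model reduction, system identification, and control. *Physica D* 406 (2020).
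3. M. Korda and I. Mezić. On convergence of extended dynamic mode decomposition to the Koopman operator. *J. Nonlinear Sci.* 28 (2018).
4. C. Zhang and E. Zuazua. A quantitative analysis of Koopman operator methods for system identification and predictions. *C. R. Mécanique* 351 (2023).
5. F. Nüske, S. Peitz, F. Philipp, M. Schaller and K. Worthmann. Finite-data error bounds for Koopman-based prediction and control. *J. Nonlinear Sci.* 33 (2023).
6. D. Fassler, R. Morris, J. Bramburger and S. Brugiapaglia. Finite-data error bounds for approximating the Koopman operator: Sampling measures, super-polynomial convergence and regularization. arXiv:2609.31817.
7. A. Cohen, M. A. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13 (2013).
8. H. Avron and S. Toledo. Effective stiffness: Generalizing effective resistance sampling to finite element matrices. arXiv:1110.4437.
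9. J. Rauch and M. Taylor. Potential and scattering theory on wildly perturbed domains. *J. Funct. Anal.* 18 (1975).
10. G. C. Papanicolaou and S. R. S. Varadhan. Diffusion in regions with many small holes. In *Stochastic Differential Systems*, Springer, 1980.
11. D. Cioranescu and F. Murat. A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, 1997.
12. S. Kaizu. The Robin problems on domains with many tiny holes. *Proc. Japan Acad. Ser. A* 61 (1985).
13. A. Braides and M. Caroccia. Asymptotic behavior of the Dirichlet energy on Poisson point clouds. arXiv:2203.16877.
14. S. Armstrong and R. Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv:2312.08149.
15. Á. Timár. Boundary-connectivity via graph theory. *Proc. Amer. Math. Soc.* 141 (2013).
16. S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods*. 3rd edition, Springer, 2008.

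## Appendix A Geometry of the Kuhn mesh

We prove Lemma 2.1, taking $h=1$.

**(a)** The simplices at a vertex $a$ correspond to the $(d+1)!$ orderings of $e_0,\dots,e_d$. Their vertices are $a$ plus the partial sums, and each has volume $1/d!$. An edge vector is the sum of $k$ distinct vectors $e_i$, with $1\le k\le d$, and the edge lies in $k!\,(d+1-k)!$ simplices. This number is at most $d!$, with equality exactly for $k\in\{1,d\}$, that is, for short edges.

**(b)** Linear maps that permute $e_0,\dots,e_d$ preserve the mesh, so we may take $a=0$ and $b=e_1$. Every other vertex lies in one of the half-spaces $\{x_1\ge2\}$, $\{x_1\le-1\}$ or $\{\pm x_i\ge1\}$ with $i\ge2$.

**(c)** Let $S$ contain the vertices of $T_0$. For each simplex $T\ne T_0$ meeting $T_0$, choose a nonzero separating linear functional $\varphi_T$, so that $\max_{T_0}\varphi_T=\min_T\varphi_T$. Among the oriented edge vectors of $T$ that maximise $\varphi_T$, let $r_T$ be the lexicographically largest. Then $\varphi_T(r_T)>0$.

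Consecutive members of the chain $T+kr_T$, $k\ge0$, share a vertex. The last member that meets $S$ therefore also has a vertex outside $S$. It suffices to show that different chains have no common member.

Suppose that $T+kr_T=T'+k'r_{T'}$ with $k\ge k'$. Then $T'$ is a translate of $T$ and has the same edge vectors. Since $T'$ meets $T_0$, we have $\min_{T'}\varphi_T\le\min_T\varphi_T$, and hence
$$k\,\varphi_T(r_T)\le k'\varphi_T(r_{T'})\le k'\varphi_T(r_T).$$
So $k=k'$. If $k=0$, then $T=T'$. If $k>0$, then $r_{T'}$ maximises $\varphi_T$ and, by symmetry, $r_T$ maximises $\varphi_{T'}$. The lexicographic rule gives $r_T=r_{T'}$, and again $T=T'$.

It remains to bound $\iota_d$. For a permutation $\pi$ of $\{1,\dots,d+1\}$, let $b(\pi)$ be the least $j\ge1$ such that $\pi$ preserves $\{1,\dots,j\}$. Let $z_0,\dots,z_d$ be the vertices of $T_0$. List the steps of a simplex backwards from $z_k$, and relabel $e_k,e_{k-1},\dots$ cyclically as $1,2,\dots$. The simplices containing $z_k$ but none of $z_0,\dots,z_{k-1}$ then correspond to the permutations with $b(\pi)>k$. Summing over $k$ gives
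$$d!\,\iota_d+1=\sum_\pi b(\pi).$$

Exactly $d!$ permutations have $b=1$. For $1\le i\le d-1$, at most $i\cdot i!\,(d-i)!$ have $b=i+1$. Therefore
$$\iota_d\ge d^2+d+1-\frac1{d!}-\sum_{i=1}^{d-1}i(d-i)\binom di^{-1}.$$
The terms with $i\in\{1,d-1\}$, together with $1/d!$, sum to less than $2$. Further terms occur only for $d\ge4$. There are $d-3$ of them, and the largest, at $i=2$, equals $4(d-2)/(d(d-1))$. Since $8(d-3)\le d(d-1)$, they sum to at most $(d-2)/2$. Hence $\iota_d>d^2+d/2=1/c_d$. ∎
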